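# A functional central limit theorem for single-fit validation of a logistic model with many predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted risk model is judged by its discrimination, its calibration and its errors at decision thresholds. When the number of predictors is proportional to the sample size, Park and Lee (2026) obtained confidence intervals from one unpenalized logistic fit for two smooth summaries, the realized Brier and log losses. Their theorems require a correct model in which only finitely many non-Gaussian predictors carry signal. We prove a functional central limit theorem for the whole realized joint distribution of response and score. The predictors may be dependent and non-Gaussian, provided that some are continuous, and no model is assumed for the response. The limit is a Brownian bridge plus one independent Gaussian displacement of the scores. It yields asymptotically exact intervals for the AUC and for calibration, and simultaneous bands for sensitivity and specificity, with no refitting and no bandwidth. We also answer their question about many non-Gaussian predictors with nonzero coefficients. There, their scalar adjustment has an explicit root-$n$ bias driven by skewness and can undercover. Adjusting by individual leverages removes this bias.

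**Keywords.** Approximate leave-one-out; AUC; Calibration; Confidence band; Empirical process; Logistic regression.

## 1 Introduction

Before a logistic risk model is used, one wants to know how well that particular fit will work on future patients. A typical report gives the area under the receiver operating characteristic curve (AUC), calibration measures, an overall loss, and sensitivity and specificity at chosen thresholds. All of these are functionals of the joint distribution of a new patient's response and score, given the training sample. We call this the realized score distribution. Without a test sample, it must be estimated from the data that produced the fit.

This is difficult when the number $p$ of predictors is proportional to the sample size $n$. Park and Lee (2026) showed that standard bootstrap corrections can then be inconsistent. They instead moved each fitted score by a common multiple of its residual and proved consistency for six performance measures. Their main inferential result, Theorems 4 and 5 of that paper, is a joint normal limit for two of the six, the Brier and log losses. It assumes a correct logistic model in which all but a fixed number of predictors are Gaussian, or are independent and have zero coefficients. They give no limit law for the AUC, calibration or threshold errors, and they leave open the case of many non-Gaussian predictors with nonzero coefficients.

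Other work does not supply these limits. In high-dimensional linear regression, leave-one-out residuals estimate the prediction error distribution consistently (Steinberger and Leeb, 2016; Patil, Rinaldo and Tibshirani, 2022). Normal limits for cross-validation are known when the fitted rule is stable or convergent (LeDell, Petersen and van der Laan, 2015; Bayle et al., 2020), and the dependence between held-out scores is then negligible. O'Connell and Speiser (2026) give variance identities that cover the AUC, and a normal limit under abstract conditions, centred at expected rather than realized performance. In proportional dimensions, Zou, Rahnama Rad and Maleki (2026) bound the bias and variance for smooth losses. Pintelas (2026) computes the excess variance in linear models and proves normality for ridge regression, but does not treat classification.

We prove three results. First, the empirical distribution of the approximate leave-one-out scores of Rahnama Rad and Maleki (2020), centred at the realized score distribution, converges at rate $\sqrt n$ to a Gaussian process in every polynomially weighted Kolmogorov norm (Theorem 1). The obstacle is that deleting one patient moves every other score by about $n^{-1/2}$, so about $\sqrt n$ scores cross a typical threshold. We treat scales above $n^{-1/3}$ by a quantitative Stein identity, and smaller scales by integration by parts along the fitted direction.

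Second, we obtain asymptotically exact intervals for all six measures and bands over all thresholds (Theorem 2). The dependence between the adjusted scores acts like one random error in the adjustment factor. It can therefore be reproduced by adding one normal variable to an ordinary resampling of the scores.

Third, we settle the behaviour of the scalar adjustment for independent non-Gaussian predictors with arbitrary coefficients (Theorem 3). For Gaussian designs, Bellec (2025) showed that scalar and leverage adjustments agree asymptotically. At the scale $n^{-1/2}$ they differ by a multiple of $n^{-1/2}\sum_k\beta_k\,\mathbb EX_k^3$. This index is zero in every model of Park and Lee, so their normal limits are special cases of ours. When it is not zero, their interval can fail.

Section 2 states the conditions, Section 3 contains the first two results, Section 4 contains the third, and Section 5 discusses limitations. All proofs are in the appendices.

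## 2 Model

### 2.1 Logistic fit and realized performance

The sample $\mathcal D=\{(X_i,Y_i)\}_{i\le n}$ consists of independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$, whose law may depend on $n$. Put $z=(1,X^\top)^\top$. All procedures below are invariant under invertible affine maps of $X$, so we take $\mathbb Ezz^\top=I$.

Let $s(x)=(1+e^{-x})^{-1}$ and $\ell_y(x)=\log(1+e^x)-yx$, and let $P_n$ denote the average over $i\le n$. The fit $\hat u$ minimizes $P_n\ell_{Y_i}(z_i^\top u)$. For fixed $u$, let $Q_u$ be the law of $(Y,z^\top u)$. The realized score distribution is $Q_{\rm ext}=Q_{\hat u}$. We write $Qf=\int f\,dQ$, and a prime on $f(y,v)$ denotes a derivative in $v$.

The *six measures* $F(Q)$ of Park and Lee are:

- the AUC, with half credit for ties;
- the Brier loss $Q\{s(v)-y\}^2$ and the log loss $Q\ell_y(v)$;
- the calibration intercept and slope, which minimize $Q\ell_y(\vartheta_1+\vartheta_2v)$;
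- calibration-in-the-large, which minimizes the same loss with $\vartheta_2=1$.

The *three curves* are the sensitivity, specificity and misclassification rate of the rule $\mathbf 1\{v>t\}$, as functions of $t\in\mathbb R$. Statistics take arbitrary values when they are undefined.

### 2.2 Conditions on the design

Constants do not depend on $n$.

**(C1)** $p/n\to\kappa\in(0,1)$, and $\mathbb E\exp\{(v^\top z)^2/C_0\}\le2$ for all unit vectors $v$. For every $k\ge1$ and every matrix $A$,
$$\|z^\top Az-\operatorname{tr}A\|_{L^k}\le C_k\|A\|_F .$$

**(C2)** For some $R$, with probability tending to one, $\hat u$ exists and $\|\hat u\|\le R$.

**(C3)** There are a subspace $\mathcal E\subset\{0\}\times\mathbb R^p$, with orthogonal projector $\Pi$, and a vector $\rho=\rho(z,Y)$ with the following properties. For every unit $e\in\mathcal E$, we have $\|e^\top\rho\|_{L^k}\le C_k$ for all $k$, and
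$$\mathbb E\{e^\top\nabla_zG(z,Y)\}=\mathbb E\{G(z,Y)\,e^\top\rho\}\tag{1}$$
for every $C^1$ function $G$ such that $G$ and $\nabla_zG$ grow at most polynomially. Moreover, for some $c_0>0$, either $\dim\mathcal E\ge c_0n$ or $\mathbb P(\|\Pi\hat u\|\ge c_0)\to1$.

Condition (C1) holds for independent sub-Gaussian coordinates by the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It persists when an independent sub-Gaussian block of fixed dimension is added. It also holds for dependent coordinates that satisfy a log-Sobolev inequality with bounded constant (Adamczak, 2015).

Park and Lee (2026, Appendices S1 and S3) prove (C2) for all their models in the whole interior of the existence region, which for Gaussian predictors is that of Candès and Sur (2020). In Appendix S4 we check it for small $\kappa$ in any correct model with bounded coefficient norm.

Condition (C3) is needed only for the functional limit and its consequences. It says that the density of $(X,Y)$ is smooth along $\mathcal E$, with score $-\rho$. In a correct model with independent coordinates and bounded coefficient norm, it holds if a positive fraction of the coordinates have smooth densities whose scores have bounded moments of every order. The others may be binary. One such coordinate is enough if its fitted coefficient stays away from zero.

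## 3 Inference for the realized score distribution from one fit

### 3.1 Estimation

Let $\eta_i=z_i^\top\hat u$, $q_i=s(\eta_i)-Y_i$ and $d_i=s'(\eta_i)$. Define the individual factors $\hat\lambda_i$, the common factor $\hat\lambda>0$ and the scale $\hat\tau$ by
$$\hat\lambda_i=z_i^\top\Big(\sum_{j\ne i}d_jz_jz_j^\top\Big)^{-1}z_i,\qquad P_n\frac{\hat\lambda d_i}{1+\hat\lambda d_i}=\frac pn,\qquad\hat\tau^2=\frac{\hat\lambda}{P_n\{d_i/(1+\hat\lambda d_i)^2\}} .$$
By the Sherman–Morrison formula, all the $\hat\lambda_i$ come from one matrix factorization. The leverage-adjusted and scalar-adjusted scores are
$$\tilde V_i=\eta_i+\hat\lambda_iq_i,\qquad\tilde V_i^\circ=\eta_i+\hat\lambda q_i .$$
The first is the one-step deletion formula (Pregibon, 1981; Rahnama Rad and Maleki, 2020). The second is the adjustment of Park and Lee. Let $\hat Q$ and $\hat Q^\circ$ be the empirical distributions of $(Y_i,\tilde V_i)$ and $(Y_i,\tilde V_i^\circ)$.

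---

**Algorithm 1:** Intervals and bands from one fit

**Step 1 (Estimate).** Compute $\hat Q$, $\hat\tau$ and $F(\hat Q)$.

**Step 2 (Displace and resample).** Draw one $N\sim N(0,1)$. Sample $n$ pairs with replacement from $\{(Y_i,\tilde V_i+\hat\tau Nq_i/\sqrt n)\}_{i\le n}$, and let $\hat Q^*$ be their empirical distribution.

**Step 3 (Report).** Report $F(\hat Q)\pm\hat c$, where $\hat c$ is the $(1-\alpha)$ quantile of $|F(\hat Q^*)-F(\hat Q)|$ given $\mathcal D$. For one or several curves, use the supremum of this difference over thresholds and curves.

---

### 3.2 The functional limit

No model is assumed, so the limiting quantities are defined along subsequences.

**Proposition 1.** *Under (C1) and (C2), every subsequence has a further subsequence along which $\hat\lambda\to\lambda\in(0,\infty)$ and $Q_{\rm ext}\to Q$ weakly, both in probability, with nonrandom limits. Under (C3), $Q(\{y\}\times dv)=\varphi_y(v)\,dv$ with $\varphi_0,\varphi_1$ continuous.*

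Limit laws below refer to any sequence along which these limits exist. Coverage statements then hold for the full sequence. In the Gaussian logistic model, $(\lambda,Q)$ is given by the state equations of Park and Lee.

Define $T=T(y,v)$ by $T+\lambda\{s(T)-y\}=v$, and put
$$q=s(T)-y,\qquad\omega=\frac{s'(T)}{\{1+\lambda s'(T)\}^2},\qquad J=Q\omega,\qquad\tau^2=\lambda/J.\tag{2}$$
Let $\mathcal S$ be the space of smooth functions $f(y,v)$ whose derivatives of every positive order are bounded. It contains the Brier and log losses. For $f\in\mathcal S$, put $a(f)=Q(qf')$. Under (C3), extend this to functions of bounded variation by
$$a(f)=\sum_y\int q(y,v)\varphi_y(v)\,f(y,dv).$$
For example, $a(f)=-q(y,t)\varphi_y(t)$ for the indicator of $\{y\}\times(-\infty,t]$.

Let $\mathbb B$ be a $Q$-Brownian bridge and $N$ an independent standard normal variable. The limit process is
$$\mathbb Gf=\mathbb Bf+\tau Na(f),\qquad\operatorname{Cov}(\mathbb Gf,\mathbb Gg)=\operatorname{Cov}_Q(f,g)+\tau^2a(f)a(g).\tag{3}$$
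For $r\ge0$, define the norm
$$\|\mu\|_r=\sup_{y,I}\{1+\operatorname{dist}(0,I)\}^r\,|\mu(\{y\}\times I)|,$$
where $I$ ranges over open and closed half-lines.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) Jointly for any finite number of $f\in\mathcal S$, $\sqrt n(\hat Q-Q_{\rm ext})f\Rightarrow\mathbb Gf$.*

*(b) If (C3) also holds, then $\sqrt n(\hat Q-Q_{\rm ext})\Rightarrow\mathbb G$ in the norm $\|\cdot\|_r$, for every $r\ge0$.*

For the Brier and log losses, (3) is the covariance found by Park and Lee. Part (a) shows that it requires neither independent coordinates nor a correct model. Part (b) shows that the same variable $N$ governs all thresholds at once.

### 3.3 Intervals and simultaneous bands

**Theorem 2.** *Assume (C1) and (C2), and fix $0<\alpha<1$.*

*(a) Let $f$ be the Brier or log loss, and put $\hat\sigma^2=\operatorname{Var}_{\hat Q}f+\hat\tau^2\{P_nq_if'(Y_i,\tilde V_i)\}^2$. The interval $\hat Qf\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt n$ covers $Q_{\rm ext}f$ with probability tending to $1-\alpha$.*

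*(b) Assume also (C3), and that $\operatorname{logit}\mathbb P(Y=1\mid X)$ is bounded in probability. Jointly for the six measures,*
$$\sqrt n\{F(\hat Q)-F(Q_{\rm ext})\}\Rightarrow\mathbb Gf_F,$$
*where $f_F$ is the influence function of $F$ at $Q$, and each limit has positive variance. The interval of Algorithm 1 for each measure has limiting coverage $1-\alpha$. Its band for any of the three curves, or for all of them together, has limiting simultaneous coverage $1-\alpha$.*

Because the bands hold at all thresholds, they also cover the realized sensitivity and specificity at a threshold chosen from the same data.

**Remark 1 (The usual AUC interval undercovers).** Let $\pi=Q(y=1)$, let $F_y$ be the distribution function of the score in class $y$, and let $A$ be the AUC of $Q$. Then $f_A(1,v)=\{F_0(v)-A\}/\pi$ and $f_A(0,v)=\{1-F_1(v)-A\}/(1-\pi)$. Since $q(1,\cdot)<0<q(0,\cdot)$,
$$a(f_A)=\frac1{\pi(1-\pi)}\int\{q(1,v)-q(0,v)\}\varphi_0(v)\varphi_1(v)\,dv<0 .$$
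An interval based on $\operatorname{Var}_Qf_A$ alone, which treats the adjusted scores as independent, therefore has limiting coverage below its nominal level.

## 4 The scalar adjustment under non-Gaussian predictors

Consider the following model, with $p/n\to\kappa\in(0,1)$.

**(M)** The coordinates of $X$ are uniformly sub-Gaussian. For a fixed $m_0$, the coordinates after the first $m_0$ are independent of each other and of the first $m_0$. Also $\mathbb P(Y=1\mid X)=s(z^\top u_*)$, where $u_*=(\theta,\beta^\top)^\top$ has bounded norm.

This model satisfies (C1). After standardization, it contains all the models in Theorems 4 and 5 of Park and Lee. Let $\mu_k$ be the third moment of the $k$th coordinate of $X$, and define the bounded index
$$\varsigma_n=n^{-1/2}\sum_{k>m_0}\mu_k\beta_k .$$
For a new patient, put $U=z^\top u_*$ and $V=z^\top\hat u$, and define
$$L_1g=\mathbb E[s'(U)\{g(1,V)-g(0,V)\}\mid\mathcal D],\qquad L_2g=Q_{\rm ext}g',\qquad Lg=\frac{L_1g\,L_2q-L_2g\,L_1q}{(L_2q)^2}.$$

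**Theorem 3.** *Assume (M) and (C2).*

*(a) For every $f\in\mathcal S$,*
$$\sqrt n(\hat Q^\circ-\hat Q)f=\varsigma_n\,L\{a(f)\omega/J-qf'\}+o_P(1).\tag{4}$$

*(b) If $\varsigma_n\to0$, then Theorems 1 and 2 hold with $\tilde V_i^\circ$ in place of $\tilde V_i$.*

*(c) Let the coordinates of $X$ be independent with a fixed common law and third moment $\mu\ne0$. Fix $\theta\ne0$ and let $\beta_k=\gamma/\sqrt p$ for all $k$. For all sufficiently small $\kappa,\gamma>0$, condition (C2) holds automatically, and the Brier interval of Theorem 2(a) computed from $\tilde V_i^\circ$ has upper limiting coverage strictly below $1-\alpha$.*

The interval in (c) is exactly that of Park and Lee. Their theorem thus extends to arbitrary coefficients when the independent coordinates have zero third moments, or when $\|\beta\|_1=o(\sqrt n)$. It does not extend in general. Standardized Bernoulli$(0.2)$ predictors with equal coefficients are a counterexample. The leverage-adjusted interval is valid in all these cases by Theorem 2(a).

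## 5 Discussion

One fit supports inference for discrimination, calibration and threshold errors in proportional dimensions, and the only correction needed is a common displacement of the scores.

The results have limits. We assume (C2) and do not locate the existence boundary for general designs. Condition (C1) excludes the scale mixtures in the counterexample of Park and Lee. For entirely discrete designs we prove only the statements about smooth functions. The theory is asymptotic, and we report no numerical experiments.

# Appendices

Appendix S1 compares the adjusted scores with exact leave-one-out scores and proves Proposition 1. Appendices S2, S3 and S4 prove Theorems 1, 2 and 3. Conditions (C1) and (C2) are in force throughout.

## S1 Deleted fits and adjusted scores

### S1.1 Notation and curvature

We use the notation of Erdős, Knowles and Yau (2013). Write $\Xi\prec\Upsilon$, or $\Xi=O_\prec(\Upsilon)$, if $\mathbb P(\|\Xi\|>n^\nu\Upsilon)\le n^{-D}$ for all $\nu,D>0$ and all large $n$, uniformly in row indices and deterministic parameters. Unlabelled norms are Euclidean or operator norms. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for all $D$.

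Let $\mathbb E_i$ integrate over row $i$, and $\mathbb E_0$ over a new pair $(z,Y)$. If $v$ and $A$ do not depend on row $i$, then (C1) gives
$$v^\top z_i\prec\|v\|,\qquad z_i^\top Az_i-\operatorname{tr}A\prec\|A\|_F,\qquad Az_i\prec\|A\|_F.\tag{S1}$$

Every variable whose expectation we take has moments bounded by powers of $n$. Hence $\prec$ bounds pass to conditional expectations, up to errors $O(n^{-D})$ that we omit. By a grid and a union bound, they also hold uniformly over a parameter in which the variable has a polynomial Lipschitz constant. Let $Z$ be the matrix with rows $z_i^\top$.

**Lemma S1.** *W.o.p., $\|Z\|\le C\sqrt n$. On any fixed ball, and with any fixed number of rows deleted, $n^{-1}\sum_js'(z_j^\top u)z_jz_j^\top\succeq cI$ w.o.p.*

*Proof.* The singular values of a matrix with $n'$ independent isotropic sub-Gaussian rows in $\mathbb R^m$ lie within $C\sqrt m+x$ of $\sqrt{n'}$, with probability at least $1-2e^{-cx^2}$ (Vershynin, 2012, Theorem 5.39). This bounds $\|Z\|$.

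Take disjoint blocks $Z_1,Z_2$ of $\lfloor(1+2\kappa)n/3\rfloor$ and $\lfloor(1-\kappa)n/3\rfloor$ rows. The Marchenko–Pastur law holds for isotropic rows whenever $(z^\top Az-\operatorname{tr}A)/p\to0$ in $L^2$ for all $A$ of bounded norm (Bai and Zhou, 2008; Yaskov, 2016). The limiting aspect ratio of $Z_1$ is below one. So, for some $c>0$, the number of eigenvalues of $Z_1^\top Z_1$ below $cn$ has mean $o(n)$.

Replacing a row changes this number by at most one. By the bounded differences inequality, for each $\delta>0$ it is at most $\delta n$ outside an exponentially small event. Write $v=v_1+v_2$, where $v_2$ is the projection of $v$ on the corresponding eigenspace. For small $\delta$, the first result applied to $Z_2$ on that space gives
$$\|Z_1v\|\ge c\sqrt n\|v_1\|,\qquad\|Z_2v\|\ge c\sqrt n\|v_2\|-C\sqrt n\|v_1\|.$$
Any fixed set of at least $(2+\kappa)n/3$ rows therefore has least singular value at least $c\sqrt n$, except with probability $Ce^{-cn}$.

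We finish as Park and Lee do. For small $\delta'$, a union bound covers all sets that omit at most $\delta'n$ rows. On a fixed ball $\|Zu\|^2\le Cn$, so all but $\delta'n/2$ of the weights $s'(z_j^\top u)$ exceed a positive constant. ∎

Following another device of Park and Lee, let $u$ from now on denote the minimizer over $w$ of
$$P_n\ell_{Y_i}(z_i^\top w)+\{\|w\|^2-(R+1)^2\}_+^5+n^{-3}\|w\|^2 .$$
Let $H$ be the Hessian at $u$, and $B=H^{-1}$. For every sample, $\|u\|\le R+2$, $\|B\|\le n^3$, and $u$ and $B$ are continuously differentiable in the $z_i$. By Lemma S1, $cI\preceq B\preceq CI$ w.o.p.

On the events of (C2) and Lemma S1, $\|u-\hat u\|\le Cn^{-3}$. This is negligible in every estimate below, so we compute $\eta_i,q_i,d_i$ and all statistics at $u$.

A superscript such as $(i)$ or $(ij)$ means that these rows are deleted while the divisor $n$ is kept. Every statement also holds, with the same proof, after a fixed number of further deletions. Put
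$$V_i=z_i^\top u^{(i)},\qquad l_i=z_i^\top B^{(i)}z_i/n,\qquad\delta_i=l_i-\operatorname{tr}B^{(i)}/n,\qquad\lambda_n=\mathbb E\operatorname{tr}B/n .$$
Thus $V_j^{(i)}=z_j^\top u^{(ij)}$, $\delta_i\prec n^{-1/2}$ and $c\le\lambda_n\le C$. Until we pass to a limit, $T,q,\omega$ in (2) are evaluated at $\lambda_n$. They belong to $\mathcal S$, with bounds uniform in $n$.

### S1.2 The effect of one row

The expansion in (a) below is standard (El Karoui, 2018; Sur and Candès, 2019; Park and Lee, 2026).

**Lemma S2.** *For $j\ne i$:*

*(a) $u-u^{(i)}=-q_iB^{(i)}z_i/n+O_\prec(n^{-1})$ and $z_j^\top(u-u^{(i)})\prec n^{-1/2}$.*

*(b) $\|B-B^{(i)}\|_F\prec1$, $Bz_i=B^{(i)}z_i/(1+d_il_i)+O_\prec(1)$, and $z_j^\top Bz_i\prec\sqrt n$.*

*(c) Each of $\operatorname{tr}B/n-\lambda_n$, $l_i-\lambda_n$, $\eta_i-T(Y_i,V_i)$, $q_i-q(Y_i,V_i)$ and, for $f\in\mathcal S$, $Q_uf-\mathbb EQ_uf$ is $O_\prec(n^{-1/2})$. Also $\operatorname{tr}B-\operatorname{tr}B^{(i)}\prec1$.*

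*(d) W.o.p., $\|u\|\le R+1/2$, and under (C3) also $\|\Pi u\|\ge c$.*

*Proof.* **Step 1: Insertion.** Let $\tilde q$ solve $\tilde q=s(V_i-l_i\tilde q)-Y_i$, and put $\Delta=-\tilde qB^{(i)}z_i/n$. By (S1), $\Delta\prec n^{-1/2}$ and $z_j^\top\Delta\prec n^{-1/2}$. At $u^{(i)}+\Delta$, the gradient of the $i$th loss cancels $H^{(i)}\Delta$. The full gradient therefore has norm at most
$$Cn^{-1}\|Z\|\Big\{\sum_{j\ne i}(z_j^\top\Delta)^4\Big\}^{1/2}+C\|\Delta\|^2\prec n^{-1}.$$
Lemma S1 gives $u-u^{(i)}-\Delta\prec n^{-1}$. Hence $\eta_i=V_i-l_i\tilde q+O_\prec(n^{-1/2})$ and $q_i-\tilde q\prec n^{-1/2}$, which proves (a).

By (a), $H=H^{(i)}+d_iz_iz_i^\top/n+E$ with $E\prec n^{-1/2}$. The Sherman–Morrison formula and (S1) give (b).

**Step 2: Concentration.** By (a) and (S1), $v^\top(u-u^{(i)})\prec\|v\|/n$ whenever $v$ does not depend on row $i$. So a function that does not involve row $i$ and has bounded gradient and Hessian changes by $O_\prec(n^{-1})$ between $u^{(i)}$ and $u$.

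This applies to $\|u\|^2$, $\|\Pi u\|^2$ and $Q_uf$. It also applies to $w\mapsto n^{-1}\operatorname{tr}\{(B^{(i)})^2H^{(i)}(w)\}$, where $H^{(i)}(w)$ is the Hessian of the deleted objective at $w$, because $\|B^{(i)}z_j\|^2\le Cn$ and $\|Z\|\le C\sqrt n$. Hence
$$\operatorname{tr}B-\operatorname{tr}B^{(i)}=-\operatorname{tr}\{(B^{(i)})^2E\}+O_\prec(1)\prec1 .$$
By Burkholder's inequality for the Doob martingale, each of $\|u\|^2$, $\|\Pi u\|^2$, $Q_uf$ and $\operatorname{tr}B/n$ is within $O_\prec(n^{-1/2})$ of its mean. Since $T$ is Lipschitz in $\lambda$, (c) follows from Step 1.

**Step 3: The two norms.** Concentration and (C2) give the first bound in (d). They also give the second if $\mathbb P(\|\Pi\hat u\|\ge c_0)\to1$.

Suppose instead that $\dim\mathcal E\ge c_0n$. Let $\zeta_i$ be $(2Y_i-1)z_i$ minus its mean. By (a),
$$\mathbb E\Big[(\Pi u)^\top\sum_i\zeta_i\Big]=n\,\mathbb E[(u-u^{(1)})^\top\Pi\zeta_1]=\mathbb E[|q_1|\,z_1^\top B^{(1)}\Pi z_1]+o(n)\ge cn .$$
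The last step uses (S1), $\operatorname{tr}(B^{(1)}\Pi)\ge cn$, and $\mathbb E|q_1|\ge c$, which follows from (c) and tightness of $V_1$. The left side is at most $\{n(p+1)\mathbb E\|\Pi u\|^2\}^{1/2}$. Thus $\mathbb E\|\Pi u\|^2\ge c$, and concentration applies. ∎

By (a) and (d), the fifth-power penalty vanishes w.o.p. near all the fits that we use.

### S1.3 Densities and local averages

Under (C3), let $\mathcal U=\{w:\|w\|\le R+2,\ \|\Pi w\|\ge c_1\}$. For small $c_1$, it contains w.o.p. all deleted fits and the segments between them. For $w\in\mathcal U$, put $e(w)=\Pi w/\|\Pi w\|^2$, so that $e(w)^\top w=1$.

**Lemma S3.** *Assume (C3). For $w\in\mathcal U$, $Q_w$ has sub-densities $\varphi_{w,y}$ satisfying*
$$\varphi_{w,y}(t)\le Ce^{-ct^2},\qquad|\varphi_{w,y}(t)-\varphi_{w,y}(t')|\le C|t-t'|^{3/4}e^{-ct^2}\quad(|t-t'|\le4).\tag{S2}$$
*Uniformly over intervals with $|I|\ge n^{-1/2}$, $\#\{i:V_i\in I\}\prec n|I|$.*

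*Proof.* Put $V=z^\top w$ and $e=e(w)$. By (1), $\mathbb Ef'(Y,V)=\mathbb E\{f(Y,V)e^\top\rho\}$. The distributional derivative of $Q_w(\{y\}\times\cdot)$ is therefore the finite measure $-\mathbb E[e^\top\rho;\,Y=y,V\in\cdot\,]$. So a bounded density exists, and its increment over an interval $I$ is at most
$$\mathbb E[|e^\top\rho|;\,V\in I]\le C\,\mathbb P(V\in I)^{3/4}.$$
Applying this first to a tail and then to a short interval gives (S2).

Fix $k$ distinct rows. Deleting all of them moves their leave-one-out scores by $O_\prec(n^{-1/2})$ and makes these scores conditionally independent, with bounded densities. So all $k$ scores lie in $I$ with probability at most $(n^\nu|I|)^k$. This bounds every moment of the count. A grid gives uniformity, since $\max_i|V_i|\le\frac12\log n$ w.o.p. ∎

We use two kinds of *test function*.

- A function $f\in\mathcal S$. In this case put $h=1$ and $\chi_j=1$.
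- Under (C3), a smooth function that is *local at scale $h\in[n^{-1/3},1]$ around $t$*. This means that it vanishes for $|v-t|>2h$ and that $|\partial_v^kf|\le Ch^{-k}$ for $k\le2$. In this case put $\chi_j=h+\mathbf 1\{|V_j-t|\le3h\}$.

In both cases let $\varepsilon=1/(h\sqrt n)\le n^{-1/6}$. At every point within $O_\prec(n^{-1/2})$ of $V_j$, we have $\partial_v^kf\prec h^{-k}\chi_j$ for $k\le2$. Lemma S3 and its proof give
$$\sum_j\chi_j\prec nh,\qquad\mathbb E_j\chi_j\prec h,\qquad\mathbb E_i\mathbb E_j(\chi_i\chi_j)\prec h^2.\tag{S3}$$
If $\Xi(z,Y)$ has bounded moments of all orders, Hölder's inequality gives, for every $\nu>0$ and $k\le2$,
$$\mathbb E_0|\partial_v^kf(Y,z^\top w)\,\Xi|\le C_\nu n^\nu h^{1-k}.\tag{S4}$$
Here $\|w\|\le R+2$, and $w\in\mathcal U$ in the local case. This bounds the gradient and Hessian of $w\mapsto Q_wf$. As in Step 2 above, it follows that
$$Q_uf-Q_{u^{(i)}}f\prec1/(nh)=h\varepsilon^2.\tag{S5}$$

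The next lemma is a simple form of fluctuation averaging (Erdős, Knowles and Yau, 2013).

**Lemma S4.** *Let $i\ne j$ range over a set of rows. Suppose that $\zeta_j\prec\chi_j$ and $\zeta_j-\zeta_j^{(i)}\prec\varepsilon\chi_j$, where $\zeta_j^{(i)}$ does not depend on row $i$. Then $\sum_j(\zeta_j-\mathbb E_j\zeta_j)\prec n^{3/4}h^{1/2}$.*

*Proof.* Call the sum $S$, and put $S^{(i)}=\sum_{j\ne i}(\zeta_j^{(i)}-\mathbb E_j\zeta_j^{(i)})$. By (S3), $S-S^{(i)}\prec\sqrt n$. Since $S^{(i)}$ does not depend on row $i$,
$$\mathbb ES^{2k}=\sum_i\mathbb E\big[(\zeta_i-\mathbb E_i\zeta_i)\{S^{2k-1}-(S^{(i)})^{2k-1}\}\big]\le n^\nu n^{3/2}h\,(\mathbb ES^{2k-2}+n^{k-1}).$$
Now use Hölder's and Markov's inequalities. ∎

With $h=1$, the lemma gives, for every $C^1$ function $f$ whose derivative grows polynomially,
$$P_nf(Y_i,V_i)-Q_uf\prec n^{-1/4}.\tag{S6}$$

For a test function $g$, define
$$\mathcal M(g)=n^{-1/2}\,\mathbb E_0[g(Y,z^\top u)(z^\top Bz-\operatorname{tr}B)].$$
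Lemma S2(b) gives $\delta_j-\delta_j^{(i)}\prec n^{-1}$, so Lemma S4 applies to $\zeta_j=\sqrt n\,\delta_jg(Y_j,V_j)$. Here $\mathbb E_j\zeta_j=\mathcal M^{(j)}(g)$, which equals $\mathcal M(g)+O_\prec(n^{-1/2})$ by (S4) and Lemma S2. Therefore
$$\sqrt n\,P_n\{\delta_ig(Y_i,V_i)\}=\mathcal M(g)+O_\prec(n^{-1/4}h^{1/2}).\tag{S7}$$

### S1.4 Accuracy of the adjusted scores

**Lemma S5.** *Let $\bar\delta=P_n\{\delta_i\omega(Y_i,V_i)\}/Q_u\omega$. Then $\hat\lambda-\lambda_n\prec n^{-1/2}$ and*
$$\tilde V_i=V_i+O_\prec(n^{-3/4}),\qquad\tilde V_i^\circ=V_i+q(Y_i,V_i)(\bar\delta-\delta_i)+O_\prec(n^{-3/4}).$$
*Both $\operatorname{tr}B^2/n$ and $\hat\tau^2$ equal $\lambda_n/Q_u\omega+O_\prec(n^{-1/4})$.*

*Proof.* **Step 1: Reduction to a cubic sum.** Let $H_x$ be the Hessian of the $i$-deleted objective at $u^{(i)}+x(u-u^{(i)})$. The two score equations and the definition of $\hat\lambda_i$ give
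$$V_i-\eta_i=\frac{q_i}nz_i^\top\Big(\int_0^1H_x\,dx\Big)^{-1}z_i,\qquad\hat\lambda_i=\frac1nz_i^\top H_1^{-1}z_i+O_\prec(n^{-3}).$$
Since $H_x-H_0\prec n^{-1/2}$, we may expand both inverses to first order at a cost of $O_\prec(n^{-1})$. Put $g_j=z_j^\top B^{(i)}z_i/n\prec n^{-1/2}$. By Lemma S2(a),
$$\frac1nz_i^\top B^{(i)}(H_x-H_0)B^{(i)}z_i=-xq_i\Theta+O_\prec(n^{-1}),\qquad\Theta=\sum_{j\ne i}s''(z_j^\top u^{(i)})g_j^3 .$$
Indeed, the remainder $r$ in Lemma S2(a) contributes at most $\|Zr\|(\sum_jg_j^4)^{1/2}\prec n^{-1}$. Thus $V_i-\eta_i-l_iq_i$ and $\hat\lambda_i-l_i$ are both $O_\prec(|\Theta|+n^{-1})$.

**Step 2: The bound $\Theta\prec n^{-3/4}$.** Let $\psi=s''(T)/\{1+\lambda_ns'(T)\}^3$. Apply Lemma S2(b,c) to row $j$ in the sample without row $i$. The resulting error vector does not depend on row $i$, so (S1) gives
$$\Theta=n^{-3/2}\sum_{j\ne i}\zeta_j+O_\prec(n^{-1}),\qquad\zeta_j=\psi(Y_j,V_j^{(i)})\,(z_j^\top B^{(ij)}z_i/\sqrt n)^3 .$$
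Here $\zeta_j\prec1$. By (S1) and Lemma S2(a,b), deleting a third row changes $\zeta_j$ by $O_\prec(n^{-1/2})$. By Lemma S4, it remains to bound $\mathbb E_j\zeta_j$.

Put $w=B^{(ij)}z_i$, and evaluate $\psi$ at $(Y,z^\top u^{(ij)})$. Define $A(v)=\mathbb E_0[\psi\,(v^\top z)(zz^\top-I)]$. By (C1) and duality, $\|A(v)\|_F\le C\|v\|$. With coordinate vectors $\mathbf e_m$,
$$n^{3/2}\mathbb E_j\zeta_j=\|w\|^2\,w^\top\mathbb E_0(\psi z)+\sum_mw_m\,w^\top A(\mathbf e_m)w .$$
The first term is $O_\prec(n)$ by (S1). Also $w^\top A(\mathbf e_m)w=\operatorname{tr}\{(B^{(ij)})^2A(\mathbf e_m)\}+O_\prec(1)$. By linearity of $A$, the vector of these traces has norm at most $C\|(B^{(ij)})^2\|_F\prec\sqrt n$. So the second term is $O_\prec(n)$ by Cauchy–Schwarz.

Hence $\mathbb E_j\zeta_j\prec n^{-1/2}$ and $\Theta\prec n^{-3/4}$. This proves the claim for $\tilde V_i$.

**Step 3: The scalar factors.** We now have $\hat\lambda_i=\operatorname{tr}B/n+\delta_i+O_\prec(n^{-3/4})$. The trace of the weighted hat matrix gives
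$$P_n\frac{\hat\lambda_id_i}{1+\hat\lambda_id_i}=\frac{p+1}n .$$
Expand this equation and the equation for $\hat\lambda$ at $\operatorname{tr}B/n$. The latter is monotone and has bounded second derivative. Its first derivative at that point is $Q_u\omega+O_\prec(n^{-1/4})$ by Lemma S2(c) and (S6), and $Q_u\omega\ge c$. Therefore $\hat\lambda=\operatorname{tr}B/n+\bar\delta+O_\prec(n^{-3/4})$. This gives the claims for $\hat\lambda$, $\tilde V_i^\circ$ and $\hat\tau$.

Finally, Lemma S2(b,c) and (S1) give
$$\operatorname{tr}B=\operatorname{tr}(BHB)=P_n(d_i\|Bz_i\|^2)+O_\prec(1)=\operatorname{tr}B^2\cdot P_n\omega(Y_i,V_i)+O_\prec(\sqrt n).$$
Now apply (S6). ∎

*Proof of Proposition 1.* The mean measures $\mathbb EQ_u$ have uniformly sub-Gaussian tails. Choose a subsequence along which they converge to some $Q$ and $\lambda_n\to\lambda$. Lemmas S2(c) and S5 give the two limits. Under (C3), (S2) and the Arzelà–Ascoli theorem show that $Q$ has sub-densities satisfying (S2). They also show that $\varphi_{u,y}\to\varphi_y$ in probability, uniformly with any polynomial weight. ∎

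## S2 The functional limit

### S2.1 A Stein identity at scales above $n^{-1/3}$

For a test function $f$, put
$$\xi_j=f(Y_j,V_j)-Q_{u^{(j)}}f,\qquad S=n^{-1/2}\sum_j\xi_j,\qquad\mathbb L_nf=\sqrt n\{P_nf(Y_i,V_i)-Q_uf\}.$$
By (S5), $\mathbb L_nf=S+O_\prec(\varepsilon)$. Write $\bar u,\bar B,\bar S$ for $u^{(12)},B^{(12)},S^{(12)}$, and define
$$\sigma^2=\operatorname{Var}_{Q_{\bar u}}f+\{Q_{\bar u}(qf')\}^2\operatorname{tr}\bar B^2/n .$$
The next proof combines the method of Stein (1972) with the representation of a cross-validation covariance as a product of two deletion effects (Kumar et al., 2013).

**Lemma S6.** *We have $S-\bar S\prec\varepsilon$. Let $g$ be a $C^2$ function with $g''$ of polynomial growth. For every $\nu>0$,*
$$\mathbb E\{Sg(S)\}=\mathbb E\{\sigma^2g'(\bar S)\}+O(n^\nu\varepsilon\,\mathbb E\bar g),\qquad\bar g=\sup_{|x-\bar S|\le n^\nu\varepsilon}\{|g'(x)|+|g''(x)|\}.$$

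*Proof.* **Step 1: Deletion effects.** Let $D_{ji}=\xi_j-\xi_j^{(i)}$, so that $\mathbb E_jD_{ji}=0$. Apply Lemma S2(a,c) in the sample without row $j$. The remainder there does not depend on row $j$. Taylor's formula, (S1) and (S5) give
$$D_{ji}=-f'(Y_j,V_j^{(i)})\,q(Y_i,V_i^{(j)})\,\frac{z_j^\top B^{(ij)}z_i}n+O_\prec(\varepsilon^2\chi_j),\qquad D_{ji}\prec\varepsilon\chi_j.\tag{S8}$$
We may replace $V_i^{(j)}$ by $V_i$ within the same error. Summing over $j$ gives
$$\sum_{j\ne i}D_{ji}=-q(Y_i,V_i)\,z_i^\top v+O_\prec(h^{-1}),\qquad v=\frac1n\sum_{j\ne i}f'(Y_j,V_j^{(i)})B^{(ij)}z_j .$$
The vector $v$ does not depend on row $i$. By Lemma S2(b), $B^{(ij)}z_j$ is a bounded multiple of $B^{(i)}z_j$ plus $O_\prec(1)$. Hence
$$v\prec n^{-1}\|Z\|\,(nh\cdot h^{-2})^{1/2}+1\prec h^{-1/2}.$$
It follows that $S-S^{(i)}\prec\varepsilon$. In the same way, $S^{(1)}-\bar S\prec\varepsilon$.

**Step 2: Expansion.** By symmetry and $\mathbb E_1\xi_1=0$,
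$$\mathbb E\{Sg(S)\}=\sqrt n\,\mathbb E[\xi_1\{g(S)-g(S^{(1)})\}].$$
Call a term negligible if it is $O(n^\nu\varepsilon\mathbb E\bar g)$, and note that $\bar g$ does not depend on rows 1 and 2. The second-order Taylor remainder is negligible by (S3), because $\sqrt n\,h\varepsilon^2=\varepsilon$. The first-order term is
$$\mathbb E[\xi_1^2g'(S^{(1)})]+(n-1)\,\mathbb E[\xi_1g'(S^{(1)})D_{21}].$$
In the first summand, replace $\xi_1$ by $\xi_1^{(2)}$ and $S^{(1)}$ by $\bar S$. The error is negligible, and the result is $\mathbb E[g'(\bar S)\operatorname{Var}_{Q_{\bar u}}f]$.

**Step 3: The cross term.** Decompose
$$\xi_1g'(S^{(1)})=\xi_1^{(2)}g'(\bar S)+\xi_1^{(2)}\{g'(S^{(1)})-g'(\bar S)\}+D_{12}\,g'(S^{(1)}).$$
The first piece does not depend on row 2, so its product with $D_{21}$ has mean zero.

In the second piece, the braces are $O_\prec(\varepsilon\bar g)$ and do not depend on row 1. The remainder in (S8) makes a negligible contribution by (S3), since $n\varepsilon^3h^2=\varepsilon$. In the leading term of (S8), integrate over row 1. This gives
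$$-f'(Y_2,z_2^\top\bar u)\,z_2^\top\bar Bm/n,\qquad m=\mathbb E_1[\xi_1^{(2)}q(Y_1,z_1^\top\bar u)z_1].$$
The vector $m$ does not depend on row 2, and $m\prec h$ by (S4). The expression is therefore $O_\prec(\chi_2/n)$, and its contribution is negligible.

In the third piece, insert (S8) for both $D_{12}$ and $D_{21}$, and replace $S^{(1)}$ by $\bar S$. The errors are again of order $n\varepsilon^3h^2$. What remains is
$$\frac{n-1}{n^2}\,\mathbb E[g'(\bar S)\operatorname{tr}(\bar BM\bar BM)],\qquad M=\mathbb E_0[(qf')(Y,z^\top\bar u)\,zz^\top].$$
By (C1), (S4) and duality, $\|M-Q_{\bar u}(qf')I\|_F\prec1$. Hence
$$\operatorname{tr}(\bar BM\bar BM)/n=\{Q_{\bar u}(qf')\}^2\operatorname{tr}\bar B^2/n+O_\prec(n^{-1/2}),$$
which supplies the second term of $\sigma^2$. ∎

*Proof of Theorem 1(a).* Let $f\in\mathcal S$. By Proposition 1 and Lemma S5, $\sigma^2\to\operatorname{Var}(\mathbb Gf)$ in $L^1$. Take $g(x)=e^{\mathrm ix\theta}$ in Lemma S6. The characteristic function $\phi_n$ of $S$ then satisfies
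$$\phi_n'(\theta)=-\theta\operatorname{Var}(\mathbb Gf)\,\phi_n(\theta)+o(1),$$
uniformly on compact sets. So $S\Rightarrow\mathbb Gf$. Since $f$ is Lipschitz, Lemma S5 gives $\sqrt n(\hat Q-Q_u)f=S+O_\prec(n^{-1/4})$. Joint convergence follows from the Cramér–Wold device. ∎

For $f$ local at scale $h$ around $t$, Lemma S6 also gives, for every $k\ge2$,
$$\|\mathbb L_nf\|_{L^{2k}}\le C_k(h^{1/2}e^{-ct^2}+n^{-1/20}).\tag{S9}$$
To see this, note that $\int f'(y,v)\,dv=0$. So (S2) gives $|Q_{\bar u}(qf')|\le Ch^{3/4}e^{-ct^2}$, and $\sigma^2\le Che^{-ct^2}$ w.o.p. Let $m=\|S\|_{L^{2k}}$, and suppose that $m\ge n^{-1/20}$. With $g(x)=x^{2k-1}$,
$$m^{2k}\le Che^{-ct^2}m^{2k-2}+Cn^{\nu-1/6}(m^{2k-2}+m^{2k-3}).$$
For small $\nu$ the last term is $o(m^{2k})$, because $3/20<1/6$. This proves (S9).

### S2.2 Integration by parts at smaller scales

Assume (C3) and fix $y$. Let $K$ be smooth and nonincreasing, with $K=1$ on $(-\infty,-1]$ and $K(x)+K(-x)=1$. Put
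$$f_{t,h}(y',v)=\mathbf 1\{y'=y\}\,K\{(v-t)/h\}.$$
In this subsection $h=h_n$ is the power of two in $[n^{-1/3},2n^{-1/3})$, and $b=n^{-3/5}$.

**Lemma S7.** *Uniformly in $|t|\le2\log n$ and $|w|\le1$,*
$$P_n(f_{t,b}-f_{t,h})(Y_i,V_i+w\delta_i)\prec n^{-8/15}.$$

*Proof.* **Step 1: A small primitive.** By the grid argument, we may fix $t$ and $w$. Put $W_i=V_i+w\delta_i$, $\psi=f_{t,b}-f_{t,h}$ and $\Gamma=\sum_i\psi(Y_i,W_i)$. Let $\Psi(y',v)=\int_{-\infty}^v\psi(y',x)\,dx$. By the symmetry of $K$, $\Psi$ vanishes outside $[t-h,t+h]$, and $|\Psi|\le Ch$. Lemma S3 gives
$$\sum_i|\Psi(Y_i,W_i)|\prec nh^2,\qquad\sum_i|\psi'(Y_i,W_i)|\prec\sqrt n/b.\tag{S10}$$

**Step 2: Derivatives.** Let $e_i=e(u^{(i)})$ if $u^{(i)}\in\mathcal U$, and $e_i=0$ otherwise. Let $\partial_i$ be the derivative in $z_i$ along $e_i$. W.o.p.,
$$\partial_iW_i=1+2w\,e_i^\top B^{(i)}z_i/n=1+O_\prec(n^{-1}).$$
For $j\ne i$, differentiating the score equation of $u^{(j)}$ gives
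$$\partial_iu^{(j)}=-n^{-1}B^{(j)}\{q_i^{(j)}e_i+d_i^{(j)}(e_i^\top u^{(j)})z_i\}.$$
By Lemma S2(b) and (S1), $z_m^\top\partial_iu^{(j)}\prec n^{-1/2}$ for every $m\ne i$, including $m=j$. Also $\partial_i(z_i^\top u^{(j)})\prec1$. Consequently
$$\partial_iH^{(j)}=c_{ij}\,z_iz_i^\top/n+O_\prec(n^{-1/2}),$$
with a scalar $c_{ij}\prec1$. Since $\partial_iB^{(j)}=-B^{(j)}(\partial_iH^{(j)})B^{(j)}$ and $z_j^\top B^{(j)}z_i\prec\sqrt n$, we get $\partial_i\delta_j\prec n^{-1/2}$. Thus $\partial_iW_j\prec n^{-1/2}$, and (S10) gives $\partial_i\Gamma\prec1/b$.

**Step 3: Moments.** Write $\Psi_i=\Psi(Y_i,W_i)$. By Step 2, $\Gamma=\sum_i\partial_i\Psi_i+O_\prec(1)$. The direction $e_i$ does not depend on row $i$, so (1) applies conditionally on the other rows. With $\rho_i=\rho(z_i,Y_i)$,
$$\mathbb E[\Gamma^{2k-1}\partial_i\Psi_i]=\mathbb E\big[\Psi_i\{e_i^\top\rho_i\,\Gamma^{2k-1}-(2k-1)\Gamma^{2k-2}\partial_i\Gamma\}\big].$$
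Sum over $i$, and use (S10) and $e_i^\top\rho_i\prec1$. This gives
$$\mathbb E\Gamma^{2k}\le n^{1+\nu}h^2\,(\mathbb E|\Gamma|^{2k-1}+b^{-1}\mathbb E\Gamma^{2k-2}).$$
Hence $\Gamma\prec nh^2+(nh^2/b)^{1/2}\le Cn^{7/15}$. ∎

The next lemma covers both adjustments and the displacement in Algorithm 1. With $e=e(u)$, define
$$\Lambda_y(t)=\mathbb E_0[\Xi;\,Y=y,\ z^\top u\le t],\qquad\Xi=n^{-1/2}\{e^\top\rho\,(z^\top Bz-\operatorname{tr}B)-2e^\top Bz\}.$$
By (1), $\mathcal M(f')=\mathbb E_0[f(Y,z^\top u)\Xi]$ for $f\in\mathcal S$. In particular, $\Lambda_y(\infty)=0$. Since $\mathbb E_0\Xi^2\le C$ w.o.p., $\Lambda_y$ is $1/2$-Hölder with bounded constant, and $|\Lambda_y(t)|\le Ce^{-ct^2}$.

**Lemma S8.** *Let $\iota\in\{0,1\}$, and let $x\prec n^{-1/2}$ be any random variable. Let $\check Q$ be the empirical distribution of pairs $(Y_i,\check V_i)$ with*
$$\check V_i=V_i+q(Y_i,V_i)(x-\iota\delta_i)+O_\prec(n^{-3/4}).$$
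*Uniformly in $|t|\le\log n$, for $I=(-\infty,t]$ or $I=(-\infty,t)$,*
$$\sqrt n(\check Q-Q_u)(\{y\}\times I)=\mathbb L_nf_{t,h}-q(y,t)\{\sqrt n\,x\,\varphi_{u,y}(t)+\iota\Lambda_y(t)\}+O_\prec(n^{-1/30}).$$

*Proof.* Put $q_t=q(y,t)$, $W_i=V_i-\iota q_t\delta_i$ and $t'=t-q_tx$. Consider a row with $Y_i=y$. If $|V_i-t|\le n^{-2/5}$, then $\check V_i-t$ and $W_i-t'$ differ by at most $b$ w.o.p. Otherwise they have the same sign and exceed $3b$ in absolute value. In both cases,
$$f_{t'-2b,b}(Y_i,W_i)\le\mathbf 1\{Y_i=y,\ \check V_i\in I\}\le f_{t'+2b,b}(Y_i,W_i).$$
By Lemma S7, we may replace the scale $b$ by $h$ in the averages of both bounds. Taylor's formula at $V_i$, with (S3), then gives
$$\check Q(\{y\}\times I)=P_nf_{t,h}(Y_i,V_i)+q_tP_n\{(x-\iota\delta_i)f_{t,h}'(Y_i,V_i)\}+O_\prec\big(n^{-8/15}+b+(nh)^{-1}\big).$$
The function $hf_{t,h}'$ is local. By (S9) and (S2),
$$P_nf_{t,h}'(Y_i,V_i)=-\varphi_{u,y}(t)+O_\prec(n^{-1/6}).$$
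By (S7) and $\mathcal M(f_{t,h}')=\Lambda_y(t)+O(h^{1/2})$,
$$\sqrt n\,P_n\{\delta_if_{t,h}'(Y_i,V_i)\}=\Lambda_y(t)+O_\prec(n^{-1/12}).$$
Finally, the symmetry of $K$ and (S2) give $Q_uf_{t,h}-Q_u(\{y\}\times I)=O(h^{7/4})=O(n^{-7/12})$. ∎

Right half-lines are handled by taking complements in $\{y\}\times\mathbb R$. Half-lines outside $[-\log n,\log n]$ contribute negligibly to $\|\cdot\|_r$, because w.o.p. they contain no score and $Q_u$ has sub-Gaussian tails. On the remaining range the weights are powers of $\log n$, so the error in Lemma S8 also vanishes in $\|\cdot\|_r$.

### S2.3 Tightness

*Proof of Theorem 1(b).* It suffices to treat left half-lines with $t\le0$ jointly with right half-lines with $t\ge0$. The other half-lines have weight one and are sums and differences of these. The two families are symmetric, so we write out the first. By Lemmas S5 and S8 with $x=\iota=0$, we must study $(1+|t|)^r\mathbb L_nf_{t,h_n}$ for $-\log n\le t\le0$.

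Write $h_n=2^{-M}$ and $t_m=2^{-m}\lfloor2^mt\rfloor$. For fixed $m_1$,
$$f_{t,h_n}=f_{t_{m_1},2^{-m_1}}+\sum_{m=m_1}^{M-1}\big(f_{t_{m+1},2^{-m-1}}-f_{t_m,2^{-m}}\big)+\big(f_{t,h_n}-f_{t_M,h_n}\big).$$
The last difference is local at scale $h_n$. By (S9), it contributes $O_\prec(n^{-1/20})$ uniformly in $t$.

The differences at level $m$ are local at scale $2^{-m}$, and there are $O(2^m)$ of them per unit length. Bound their weighted maximum by summing the moments in (S9) with $k=20$. Over $-\log n\le t\le-t_*$, with $t_*\ge0$, this maximum has expectation at most
$$C(2^{-m/4}e^{-ct_*^2}+n^{-1/50}).$$
So the levels $m\ge m_1$ contribute at most $C2^{-m_1/4}+o(1)$ in expectation.

For the tail, take $m_1=0$ and telescope $f_{t_0,1}$ into the local functions $f_{j,1}-f_{j-1,1}$ with $-2\log n\le j\le t_0$. The leftover function is negligible. By (S9), the weighted supremum of the whole process over $t\le-t_*$ tends to zero in probability as $n\to\infty$ and then $t_*\to\infty$.

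Thus, for large $m_1$ and $t_*$, the process is uniformly approximated in probability by finitely many variables $\mathbb L_nf_{t_{m_1},2^{-m_1}}$. These converge jointly to the corresponding values of $\mathbb G$ by the proof of part (a). The process $\mathbb G$ has continuous paths and satisfies (S9) without the last term, so it admits the same approximation. Convergence in $\|\cdot\|_r$ follows. ∎

## S3 Intervals and bands

*Proof of Theorem 2(a).* Lemmas S2(c) and S5, with (S6), give $\hat\sigma^2\to\operatorname{Var}(\mathbb Gf)$ in probability. For both losses $qf'>0$, so this limit is positive. Now apply Theorem 1(a). ∎

*Proof of Theorem 2(b).* **Step 1: Overlap.** For each $\delta>0$, the assumption on the log odds gives $c_\delta>0$ such that
$$Q_u(\{y\}\times I)\ge c_\delta\{Q_u(v\in I)-\delta\}$$
for all Borel sets $I$ and all large $n$. The sub-densities converge in $L^1$, so the same holds for $Q$. Taking $I=\{\varphi_y=0\}$ shows that $\varphi_0$ and $\varphi_1$ are positive on the same set, up to a null set. Hence $0<\pi<1$, and both calibration objectives under $Q$ are coercive with positive definite Hessians.

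**Step 2: Differentiability with a moving centre.** Let $Q_n,Q_n'$ be probability measures, and put $\mu_n=\sqrt n(Q_n'-Q_n)$. Suppose that $\|Q_n-Q\|_4\to0$ and $\|\mu_n-\mu\|_4\to0$, where $\mu$ is continuous in the endpoint of the half-line and agrees on open and closed half-lines. Define $\mu f$ by integration by parts. We claim that
$$\sqrt n\{F(Q_n')-F(Q_n)\}\to\mu f_F.\tag{S11}$$

If $|f'|\le C(1+v^2)$, the map $\mu\mapsto\mu f$ is continuous in $\|\cdot\|_4$. This proves (S11) for the two losses.

For the calibration intercept and slope, put $\psi_\vartheta=(1,v)^\top\{s(\vartheta_1+\vartheta_2v)-y\}$. The same continuity applies to $\psi_\vartheta$ and $\partial_\vartheta\psi_\vartheta$, locally uniformly in $\vartheta$. So the roots under $Q_n$ and $Q_n'$ converge to the root $\vartheta^0$ under $Q$, and $\mu_n\psi_\vartheta$ is Lipschitz in $\vartheta$ near $\vartheta^0$, uniformly in $n$. Subtracting the two estimating equations gives (S11) with
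$$f_F=-(Q\,\partial_\vartheta\psi_{\vartheta^0})^{-1}\psi_{\vartheta^0}.$$
Calibration-in-the-large is the same argument with $\vartheta_2=1$ and the first equation only.

Let $k(v_1,v_0)=\mathbf 1\{v_1>v_0\}+\frac12\mathbf 1\{v_1=v_0\}$. The numerator of the AUC is bilinear in the two class sub-measures, and its scaled increment is
$$\iint k\,\mu_n(\{0\}\times dv_0)\,Q_n'(\{1\}\times dv_1)+\iint k\,\mu_n(\{1\}\times dv_1)\,Q_n(\{0\}\times dv_0).$$
The inner integrals converge uniformly to bounded continuous functions, and the outer measures converge weakly. The quotient rule gives (S11) with $f_A$ as in Remark 1. It also gives the corresponding expansion of the three curves, uniformly in $t$.

The extended continuous mapping theorem and Theorem 1(b) now give the joint limit. By Step 1 and continuity of the score distribution, none of the six influence functions is $Q$-almost surely constant. So each limiting variance is positive.

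**Step 3: Resampling.** Let $\hat Q_N$ be the empirical distribution of the displaced pairs in Algorithm 1. Apply Lemma S8 with $x=\hat\tau N/\sqrt n$ and with $x=0$, and subtract. This gives
$$\|\sqrt n(\hat Q_N-\hat Q)-\tau Na\|_r\to0$$
in probability, for every $r$. In particular, $\|\hat Q_N-Q\|_r\to0$ for every $r$.

Given $(\mathcal D,N)$, $\sqrt n(\hat Q^*-\hat Q_N)$ is an ordinary empirical process. It is indexed by the weighted indicators in $\|\cdot\|_4$, which form a VC-subgraph class with envelope $(1+|v|)^4$. Under changing sampling laws, such a process converges to the $Q$-bridge if the variance semimetrics converge uniformly and the envelope has bounded second moments and satisfies Lindeberg's condition (van der Vaart and Wellner, 1996, Section 2.8.3). These conditions follow from $\|\hat Q_N-Q\|_r\to0$ with $r$ large.

The limit does not depend on $N$. Hence $\sqrt n(\hat Q^*-\hat Q)\Rightarrow\mathbb G$ given $\mathcal D$, in probability. Apply (S11) with $Q_n=\hat Q$ and $Q_n'=\hat Q^*$. The resampled error then has the same limit as the true error.

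That limit is the absolute value of a nondegenerate normal variable, or the supremum norm of a nonzero centred Gaussian process with continuous paths on $[-\infty,\infty]$. Its distribution function is continuous (Tsirelson, 1975), and the coverage statements follow. ∎

## S4 The scalar adjustment

*Proof of Theorem 3.* **Step 1: Reduction.** For $f\in\mathcal S$, Lemma S5, Taylor's formula, (S6) and (S7) give
$$\sqrt n(\hat Q^\circ-\hat Q)f=\sqrt n\,P_n\{(qf')(Y_i,V_i)(\bar\delta-\delta_i)\}+o_P(1)=\mathcal M\{a(f)\omega/J-qf'\}+o_P(1).$$
For (a), it suffices to show that $\mathcal M(g)=\varsigma_nLg+o_P(1)$ for bounded $g\in\mathcal S$.

**Step 2: Third moments.** In this step $x_k$, for $k>m_0$, denotes the $k$th predictor of the new patient, $u_k$ is its fitted coefficient, and $\partial_k=\partial/\partial x_k$. Put
$$G(z)=s(U)g(1,V)+\{1-s(U)\}g(0,V),\qquad m_k=|u_k|+|\beta_k|.$$
Each derivative $\partial_k$ of $G$ contributes a factor $O(m_k)$, and $\mathbb E_0\partial_kG=\beta_kL_1g+u_kL_2g$. For $k\ne l$, Taylor's formula at zero and independence give
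$$\begin{aligned}\mathbb E_0(Gx_k)&=\mathbb E_0\partial_kG+O(m_k^2),\\ \mathbb E_0\{G(x_k^2-1)\}&=\mu_k\mathbb E_0\partial_kG+O(m_k^2),\\ \mathbb E_0(Gx_kx_l)&=\mathbb E_0\partial_k\partial_lG+O\{m_km_l(m_k+m_l)\}.\end{aligned}\tag{S12}$$
For the last line, first replace $G$ by its mixed difference $G-G|_{x_k=0}-G|_{x_l=0}+G|_{x_k=x_l=0}$, which leaves the expectation unchanged.

Now expand $z^\top Bz-\operatorname{tr}B$ in $\mathcal M(g)$. The terms involving the intercept or the first $m_0$ predictors have bounded $L^2$ norm. The matrix $(\mathbb E_0\partial_k\partial_lG)$ has rank at most two and bounded norm, and
$$\sum_{k,l}|B_{kl}|\,m_k^2m_l\le\|B\|\,\|m\|^3\le C .$$
So the remaining off-diagonal terms also contribute $O(1)$ w.o.p. Therefore
$$\mathcal M(g)=n^{-1/2}\sum_{k>m_0}\mu_kB_{kk}(\beta_kL_1g+u_kL_2g)+O_\prec(n^{-1/2}).\tag{S13}$$

**Step 3: The diagonal of $B$.** Put $\bar w=P_n\{d_i/(1+d_il_i)\}$. Since $q'=s'(T)/\{1+\lambda_ns'(T)\}$, (S6) gives $\bar w=L_2q+o_P(1)$, and $L_2q\ge c$.

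Let $D$ be $I$ or the diagonal part of $B$. By Lemma S2(b),
$$|z_i^\top(D-D^{(i)})B^{(i)}z_i|\le\|z_i\|_\infty\|D-D^{(i)}\|_F\|B^{(i)}z_i\|\prec\sqrt n .$$
Using Lemma S2(b) again, with (S1), we obtain
$$\operatorname{tr}D=\operatorname{tr}(DBH)=P_n(d_iz_i^\top DBz_i)+O_\prec(1)=\bar w\operatorname{tr}(DB)+O_\prec(\sqrt n).$$
The two choices of $D$ together give $\sum_k(\bar wB_{kk}-1)^2\prec\sqrt n$. By Cauchy–Schwarz, replacing $B_{kk}$ by $1/\bar w$ in (S13) costs $O_\prec(n^{-1/4})$.

**Step 4: The fit along the skewness direction.** Let $v$ have entries $\mu_k/\sqrt n$ for $k>m_0$ and zero elsewhere, so that $v^\top u_*=\varsigma_n$. The score equation gives $P_n(q_iv^\top z_i)\prec n^{-3}$. Lemma S2(c) and Lemma S4, with $\zeta_i=q(Y_i,V_i)v^\top z_i$, then give $\mathbb E_0\{q(Y,V)v^\top z\}\prec n^{-1/4}$. By the first line of (S12),
$$\varsigma_nL_1q+(v^\top u)L_2q=o_P(1).$$
Substituting this in (S13) gives $\mathcal M(g)=\varsigma_nLg+o_P(1)$, which proves (a).

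**Step 5: Part (b).** If $\varsigma_n\to0$, Theorem 1(a) transfers by (4). So does Theorem 2(a), since $\tilde V_i^\circ-\tilde V_i\prec n^{-1/2}$.

Under (C3), apply Lemma S8 with $(\iota,x)=(1,\bar\delta)$ and with $(0,0)$. On $\{y\}\times(-\infty,t]$, and up to $o_P(1)$ in $\|\cdot\|_r$, the difference $\sqrt n(\hat Q^\circ-\hat Q)$ equals
$$-q(y,t)\{\sqrt n\,\bar\delta\,\varphi_{u,y}(t)+\Lambda_y(t)\}.$$
By (S7), $\sqrt n\,\bar\delta$ is bounded w.o.p. These functions are therefore uniformly Hölder with uniformly Gaussian tails, so they lie in a fixed compact set. By (4), their integrals against every smooth compactly supported function tend to zero in probability. Hence $\sqrt n\|\hat Q^\circ-\hat Q\|_r\to0$ in probability.

Step 3 of the proof of Theorem 2(b) is unchanged, with $\iota=1$ and with $\bar\delta$ added to both values of $x$.

**Step 6: Existence for small $\kappa$.** This step uses only (C1) and a correct model with $\|u_*\|\le C$. Consider the supremum over $\|w-u_*\|\le1$ of
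$$\big|(P_n-\mathbb E)\{\ell_Y(z^\top w)-\ell_Y(z^\top u_*)\}\big|.$$
By symmetrization and contraction, its mean is at most $4\sqrt{(p+1)/n}$. By the Efron–Stein inequality and $\mathbb E\|Z\|^2\le Cn$, its variance is $O(1/n)$.

The population loss is minimized at $u_*$ and is uniformly strongly convex on this ball. By convexity, for small $\kappa$, the fit exists and $\|\hat u-u_*\|\le C\kappa^{1/4}$ with probability tending to one. So (C2) holds.

**Step 7: The shift in part (c).** Here $\varsigma_n\to\mu\gamma\sqrt\kappa\ne0$. Removing columns cannot decrease a least singular value, so the constants of Lemma S1 are uniform over $\kappa\le1/4$. Hence $\lambda\le C\kappa$.

Let $n\to\infty$ and then $(\kappa,\gamma)\to0$. By Step 6, $U$ and $V$ tend to $\theta$ in conditional mean square. Also $q\to s(v)-y$ and $\omega\to s'(v)$, uniformly together with their derivatives. Thus $L_1q\to-s'(\theta)$ and $L_2q\to s'(\theta)$. In this limit,
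$$Lg=\tilde g'(\theta)/s'(\theta),\qquad\tilde g(v)=s(v)g(1,v)+\{1-s(v)\}g(0,v).$$
For the Brier loss, $qf'\to2(s-y)^2s'$ and $a(f)/J\to2s'(\theta)$. With $g=a(f)\omega/J-qf'$, we obtain
$$\tilde g(v)\to2s'(\theta)s'(v)-2s'(v)^2,\qquad Lg\to-2s''(\theta)\ne0 .$$
So, for fixed small $\kappa,\gamma>0$, the shift in (4) is bounded away from zero with probability tending to one.

The quantities $L_1g$ and $L_2g$ concentrate at their means, as in Step 2 of Lemma S2. Along subsequences, the shift therefore converges to a constant $b_0$, with $|b_0|$ bounded below. The variance estimate still converges to $\sigma_0^2=\operatorname{Var}(\mathbb Gf)$, which is bounded above. With $c_\alpha=\Phi^{-1}(1-\alpha/2)$, the limiting coverage is
$$\Phi(c_\alpha-b_0/\sigma_0)-\Phi(-c_\alpha-b_0/\sigma_0).$$
This is below $1-\alpha$, uniformly over the subsequences. ∎

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.

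Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18, 425–442.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS* 33.

Bellec, P. C. (2025). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. arXiv:2501.02624.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 27–42.

El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 95–175.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 1837–1926.

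Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. *ICML*.

LeDell, E., Petersen, M. and van der Laan, M. (2015). Computationally efficient confidence intervals for cross-validated area under the ROC curve estimates. *Electron. J. Stat.* 9, 1583–1607.

O'Connell, N. S. and Speiser, J. L. (2026). A theory of cross-validation variance. arXiv:2611.14463.

Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

Patil, P., Rinaldo, A. and Tibshirani, R. J. (2022). Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. *AISTATS*.

Pintelas, E. (2026). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

Pregibon, D. (1981). Logistic regression diagnostics. *Ann. Statist.* 9, 705–724.

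Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. R. Stat. Soc. B* 82, 965–996.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2, 583–602.

Steinberger, L. and Leeb, H. (2016). Leave-one-out prediction intervals in linear regression models with many variables. arXiv:1602.05801.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116, 14516–14525.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20, 847–856.

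van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Yaskov, P. (2016). A short proof of the Marchenko–Pastur theorem. *C. R. Math.* 354, 319–322.

Zou, H., Rahnama Rad, K. and Maleki, A. (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.
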